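# A SHORT PROOF OF THE MIXING TIME BOUND FOR REGULARIZED SPIKE-AND-SLAB POSTERIOR DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Atchadé and Bhattacharyya (2018) bound the mixing time of a Metropolis-within-Gibbs sampler for the forward-backward envelope of a spike-and-slab posterior in linear regression. We give a short, self-contained proof of their theorem, with fewer assumptions and a smaller bound. Up to a controlled factor, the target is the exact posterior convolved with one Gaussian distribution. It follows that a bounded number of iterations suffices when the design has low coherence. For any coherence, a one-step minorization shows that $\exp(\log^9p)$ iterations suffice. The proof uses no tests, conductance, isoperimetry or spectral gap.

## 1. Introduction

Let $Z\sim\mathbf N(X\theta_\star,\sigma^2I_n)$, where $X\in\mathbb R^{n\times p}$ and $\sigma^2$ are known, and $\theta_\star$ has support $S$ of size $s\ge1$. Given $Z=z$, the log-likelihood is $\ell(\theta)=-\|z-X\theta\|^2/(2\sigma^2)$. A spike-and-slab prior includes each index in a model $\delta\subseteq\{1,\dots,p\}$ independently with probability $q$. The selected coefficients receive Laplace densities with parameter $\rho$, and the others are zero.

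The resulting posterior has good statistical properties (Castillo et al. (2015)), but its components are mutually singular, which complicates Markov Chain Monte Carlo (MCMC). Atchadé (2015) proposed to regularize it with the forward-backward envelope. Let $\mathbb R^p_\delta$ be the space of vectors supported in $\delta$. For $\gamma>0$, set

$$G(v,\theta)=-\ell(\theta)-\langle\nabla\ell(\theta),v-\theta\rangle+\rho\|v\|_1+\frac{\|v-\theta\|^2}{2\gamma},\qquad h(\delta,\theta)=\min_{v\in\mathbb R^p_\delta}G(v,\theta),$$

and call the minimizer $J(\delta,\theta)$. The regularized posterior is

$$\Pi_\gamma(\delta,d\theta)\propto a^{|\delta|}(2\pi\gamma)^{|\delta|/2}e^{-h(\delta,\theta)}d\theta,\qquad a=\frac{q\rho}{2(1-q)}.\tag{1}$$

Atchadé and Bhattacharyya (2018), hereafter AB, study a sampler for (1). Their main result, Theorem 15, says that from an initial model with no false negatives and $\mathsf{FP}=O(1)$ false positives, the sampler mixes within

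$$C_2(1+\mathsf{FP})\,p\,\exp\left(C_3s^2\left[1+\left(\frac{\mathcal C(X)}{s^{1/2}\log p}\sqrt{\frac pn}\right)^2\right]\right)\tag{2}$$

iterations (see also their Section 4.2.1). Here $\mathcal C(X)=\max_{j\in S}\|X_{S^c}'X_j\|/\sqrt n$ is the coherence of the design.

Their proof first establishes posterior contraction by a testing argument, and then model selection consistency. It combines these with the conductance theorem of Lovász and Simonovits (1993), an isoperimetric inequality, an overlap estimate for Random Walk Metropolis, and a warm start bound.

### 1.1. Main contributions

We prove that the mixing time is $O(1)$ if $\mathcal C(X)\le\sqrt n/\log^2p$, and at most $\exp(\log^9p)$ in all cases (Theorem 4). This implies (2) (Corollary 5). The proof rests on three observations.

1. Up to a factor that is bounded on sparse models, $\Pi_\gamma$ is the exact posterior plus independent Gaussian noise. The noise covariance does not depend on $\delta$, so no determinants need to be compared.
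2. Under low coherence, the coordinates in $S$ start essentially at equilibrium, and one independence step refreshes all the others. Of the Random Walk Metropolis step we need only its invariance.
3. For a lazy chain, a minorization on a set of probability $1-o(1)$ already controls mixing. No rate is needed in the $o(1)$, so crude estimates settle the case of high coherence.

Several ingredients have earlier sources. The forward-backward envelope is known to be a Moreau envelope in a modified geometry (Liu and Pong (2017); Ahookhosh et al. (2021)). Gaussian variables that decouple a regression likelihood are used by Zheng and Duan (2023) and Montanari and Wu (2024). Atchadé (2015) compares $\Pi_\gamma$ with a different Gaussian perturbation of the posterior. Our concentration estimate combines the cone argument of Castillo et al. (2015) with a union bound over projections, as in Yang et al. (2016). The use of posterior asymptotics to study mixing goes back at least to Belloni and Chernozhukov (2009).

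We know of no other proof of Theorem 15. The closest later result is that of Atchadé (2021), which replaces conductance by approximate spectral gaps. It concerns Gaussian slabs and exact conditional draws, and it takes posterior contraction as a hypothesis.

### 1.2. Outline of the paper

Section 2 gives the convolution formula and the concentration result. Section 3 describes the sampler and states the main theorem. The remaining proofs are in Section 4. No result of AB is used. In particular, their Theorems 5 and 8 on general likelihoods are bypassed rather than reproved.

### 1.3. Notation

We write $L=\log p$. Limits are taken as $p\to\infty$, and a constant is a quantity that does not depend on $p$. The Euclidean norm is $\|\cdot\|$, and $\|t\|_B^2=t'Bt$. The symbols $\theta_\delta$, $X_\delta$ and $A_\delta$ denote a subvector, a set of columns and a principal submatrix. We write $\mathsf P_\delta$ for the orthogonal projection on the span of $X_\delta$, and $\hat\theta_\delta$ for the least squares estimate in model $\delta$.

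We set $\|\mu-\nu\|_{\rm tv}=\sup_E|\mu(E)-\nu(E)|$, and use two textbook inequalities (Boucheron et al. (2013), Theorems 4.19 and 5.5).

- Pinsker's inequality: $\|\mu-\nu\|_{\rm tv}^2\le\mathsf{KL}(\mu|\nu)/2$.
- Gaussian concentration: $\log\mathbb Ee^{f(U)-\mathbb Ef(U)}\le c^2/2$ if $U$ is a standard Gaussian vector and $f$ is $c$-Lipschitz.

If $\Gamma=\mathbf N(m,\Sigma)$ and $\Gamma_t=\mathbf N(m+t,\Sigma)$, then Pinsker's inequality and direct integration give

$$\|\Gamma_t-\Gamma\|_{\rm tv}\le\|t\|_{\Sigma^{-1}},\qquad\int\left(\frac{d\Gamma_t}{d\Gamma}\right)^2d\Gamma=\exp\left(\|t\|^2_{\Sigma^{-1}}\right).\tag{3}$$

## 2. Contraction properties of $\Pi_\gamma$

Define

$$\phi=\inf\left\{\frac{\|Xt\|^2}{n\|t\|^2}:\ t\ne0,\ \|t_{S^c}\|_1\le7\|t_S\|_1\right\},\qquad\beta=\min_{j\in S}|\theta_{\star j}|,\qquad\kappa=\frac{\mathcal C(X)}{\sqrt n}.$$

We work under the following assumptions, which are compared with those of AB in Remark 6.

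**H1.** The columns of $X$ satisfy $\|X_j\|^2=n$, and $\sigma$ is a constant. The prior has $q=p^{-1-u}$ for a constant $u>0$, and $\rho=(4/\sigma)\sqrt{n/L}$.

**H2.** $s=o(L)$, $1/\phi=O(1)$, and $\beta\sqrt{n/(sL)}\to\infty$.

**H3.** $\gamma=\gamma_0/(nL)$ for a constant $\gamma_0>0$, and $4\gamma\lambda_{\max}(X'X)\le\sigma^2$.

### 2.1. A Gaussian convolution

Set

$$A=X'X/\sigma^2,\qquad B=\gamma^{-1}I-A,\qquad F(v)=-\ell(v)+\rho\|v\|_1,\qquad w=\theta+\gamma\nabla\ell(\theta).$$

By H3, $\gamma I\preceq B^{-1}\preceq2\gamma I$. Since $\ell$ is quadratic, $G$ has the two expressions

$$G(v,\theta)=F(v)+\tfrac12\|\theta-v\|_B^2=\rho\|v\|_1+\frac{\|v-w\|^2}{2\gamma}+(\text{a function of }\theta).\tag{4}$$

Below, $dv$ denotes Lebesgue measure on $\mathbb R^p_\delta$, or the unit mass at $0$ if $\delta=\emptyset$.

**Lemma 1.** *Under H3, $\Pi_\gamma$ is well defined, and it is the law of $(\delta,v+\xi)$ under the probability measure*

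$$\bar\Pi(\delta,dv,d\xi)\propto c(\delta,v+\xi)\,a^{|\delta|}e^{F(\theta_\star)-F(v)}\,dv\;\mathbf N(0,B^{-1})(d\xi),\tag{5}$$

*for a function $c$ such that $1\le c(\delta,\theta)\le e^{2\rho\sqrt\gamma|\delta|}$.*

*Proof.* Let $J=J(\delta,\theta)$. By the second expression in (4) and the optimality of $J$, there is a subgradient $\varsigma$ of $\|\cdot\|_1$ at $J$ such that, for all $t\in\mathbb R^p_\delta$,

$$G(J+t,\theta)-h(\delta,\theta)-\frac{\|t\|^2}{2\gamma}=\rho\big(\|J+t\|_1-\|J\|_1-\langle\varsigma,t\rangle\big)\in\big[0,2\rho\|t\|_1\big].$$

Integrate over $t$. Jensen's inequality under $\mathbf N(0,\gamma I_{|\delta|})$ gives

$$(2\pi\gamma)^{|\delta|/2}e^{-h(\delta,\theta)}=c(\delta,\theta)\int_{\mathbb R^p_\delta}e^{-G(v,\theta)}dv,$$

with $c$ in the stated range. Now insert the first expression in (4) and put $\xi=\theta-v$. The total mass is finite because $F(v)\ge\rho\|v\|_1$. $\square$

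### 2.2. Concentration and model selection

Let $\mathcal E_0$ be the set of $z$ such that

$$\|\mathsf P_{S\cup\delta}(z-X\theta_\star)\|^2\le8\sigma^2(|\delta\setminus S|+1)L\quad\text{for all }\delta.$$

**Theorem 2.** *Assume H1–H3 and $u\ge23$. Then $\mathbb P(Z\in\mathcal E_0)\to1$, and the following hold uniformly in $z\in\mathcal E_0$.*

1. *The event $\{|\delta|\le L,\ \|v-\theta_\star\|_1\le\sigma L^3/\sqrt n\}$ has probability $1-o(1)$ under both $\bar\Pi$ and $\bar\Pi(\cdot\mid\delta=S)$.*
2. *If $\kappa\le L^{-2}$, then $\Pi_\gamma(\delta=S)=1-o(1)$.*

*Proof.* See Section 4.1. $\square$

## 3. Markov Chain Monte Carlo computation

Let $\pi$ be the $\theta$-marginal of $\Pi_\gamma$, and let $\pi_\star$ be the conditional law of $\theta$ given $\delta=S$.

### 3.1. The sampler

The second expression in (4) can be minimized one coordinate at a time. Hence, given $\theta$, the events $\{j\in\delta\}$ are independent under $\Pi_\gamma$, with odds

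$$\omega_j=a\sqrt{2\pi\gamma}\,\exp\left(\frac{(|w_j|-\gamma\rho)_+^2}{2\gamma}\right).\tag{6}$$

Given $\delta$, AB use two Metropolis–Hastings kernels, both with target proportional to $e^{-h(\delta,\cdot)}$.

- $R_\delta$ updates $\theta_\delta$ by Random Walk Metropolis, with increments $\mathbf N(0,\tau_\delta^2I)$ and $\tau_\delta=C_0/\sqrt{|\delta|nL}$.
- $M_\delta$ updates $\theta_{\delta^c}$ by an independence sampler. With $\tilde J=J(\delta,(\theta_\delta,0))$, the proposal is the Gaussian density proportional to $\theta_{\delta^c}\mapsto e^{-G(\tilde J,\theta)}$.

The update of an empty block is skipped. Algorithm 1 of AB is the chain with transition kernel $P$, where

$$K_\delta=\tfrac12(R_\delta M_\delta+M_\delta R_\delta),\qquad Q(\theta,\cdot)=\sum_\delta\Pi_\gamma(\delta\mid\theta)K_\delta(\theta,\cdot),\qquad P=\tfrac12(I+Q).$$

Both $Q$ and $P$ leave $\pi$ invariant.

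#### 3.1.1. Initialization

The initial model is a fixed set $D\supseteq S$. We put $T=D\setminus S$ and $\mathsf{FP}=|T|$. Under the initial distribution $\nu_0$, the blocks $\theta_D\sim\mathbf N(\hat\theta_D,A_D^{-1})$ and $\theta_{D^c}\sim\mathbf N(0,\gamma I)$ are independent.

**H4.** There is a constant $\Lambda$ such that $\mathsf{FP}\le\Lambda$ and $\lambda_{\min}(X_D'X_D/n)\ge1/\Lambda$.

### 3.2. Mixing time of lazy Markov chains

We need one general fact. Its first inequality is classical (Levin and Peres (2017), Chapter 5). Its second is an elementary relative of weak Poincaré inequalities (Andrieu et al. (2023)) and of the restricted spectral gaps of Atchadé (2021).

**Lemma 3.** *Let $Q$ be any Markov kernel with invariant distribution $\pi$, and let $P=(I+Q)/2$. Suppose that for a probability measure $\mu$, a set $\Theta$ and some $\alpha>0$,*

$$Q(\theta,\cdot)\ge\alpha\,\mu(\cdot\cap\Theta),\qquad\theta\in\Theta.$$

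*Then for every $N\ge1$ and every measurable set $E$, the function $f=P^N\mathbf 1_E$ satisfies*

$$|Qf-f|\le\frac1{\sqrt N},\qquad\int|f-\pi(E)|\,d\mu\le\pi(\Theta^c)+\mu(\Theta^c)+\left(\frac2{\alpha\sqrt N}\right)^{1/2}.$$

*Proof.* With $b_k=2^{-N}\binom Nk$, we have $Qf-f=\sum_k(b_{k-1}-b_k)Q^k\mathbf 1_E$. By unimodality, the positive coefficients sum to $\max_kb_k\le N^{-1/2}$, and the negative ones sum to $-\max_kb_k$. This gives the first inequality. By invariance,

$$\alpha\iint_{\Theta\times\Theta}\big(f(\theta)-f(\bar\theta)\big)^2\pi(d\theta)\mu(d\bar\theta)\le\iint\big(f(\theta)-f(\bar\theta)\big)^2\pi(d\theta)Q(\theta,d\bar\theta)=2\int f(f-Qf)\,d\pi\le\frac2{\sqrt N}.$$

Since $\pi(E)=\int f\,d\pi$, the integral in the statement is at most $\iint|f(\theta)-f(\bar\theta)|\,\pi(d\theta)\mu(d\bar\theta)$. Apply the Cauchy–Schwarz inequality on $\Theta\times\Theta$, and bound the integrand by $1$ elsewhere. $\square$

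### 3.3. Application to linear regression models

**Theorem 4.** *Assume H1–H4, and fix $\zeta_0\in(0,1/2)$ and $C_0>0$. There is $u_0$, depending only on $\zeta_0$, $\Lambda$ and $\gamma_0/\sigma^2$, such that if $u\ge u_0$, then for all $p$ large enough*

$$\mathbb E\,\|\nu_0P^N-\pi\|_{\rm tv}\le3\zeta_0\tag{7}$$

*in each of the following cases:*

1. *$\kappa\le L^{-2}$ and $N\ge\log_2(1/\zeta_0)$;*
2. *$\kappa$ is arbitrary and $N\ge\exp(L^9)$.*

*The expectation in (7) is over the data $Z$.*

*Proof.* See Section 4.2. $\square$

**Corollary 5** (Theorem 15 of AB)**.** *In the setting of Theorem 4, for $u\ge u_0$ and all $p$ large enough, (7) holds for every $N$ at least as large as (2), with $C_2=C_3=1$.*

*Proof.* The quantity (2) is at least $p\exp(\kappa^2p/L^2)$. If $\kappa\le L^{-2}$, it exceeds $\log_2(1/\zeta_0)$ for large $p$, and case 1 applies. Otherwise it exceeds $\exp(p/L^6)\ge\exp(L^9)$, and case 2 applies. $\square$

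**Remark 6.** Our assumptions are contained in those of AB. In this remark, equation and lemma numbers, and the labels AB-H3, AB-H6 and AB-H7, refer to their paper.

- H1 collects AB-H3, AB-H6, (20) and (21).
- H2 follows from AB-H7 and (24).
- H3 is their choice of $\gamma$, together with the standing condition under which they define and analyze the target (Lemmas 18 and 22).
- H4 follows from $\mathsf{FP}=O(1)$ and the sparse eigenvalue bound in AB-H7. Indeed their theorem takes the constant $m_0$ large, and $m_0\ge u\,\mathsf{FP}/2$ makes their sparsity level $\bar s$ at least $|D|$.

We do not use their coherence condition (37), their upper sparse eigenvalue bound, or the trace condition in (23). Dropping the last one matters. It requires $\gamma^2n\operatorname{Tr}(X'X)=o(L)$, whereas their choice of $\gamma$ gives $\gamma^2n\operatorname{Tr}(X'X)=\gamma_0^2p/L^2$. Read literally, the hypotheses of Theorem 15 are therefore incompatible. Our proof makes no use of this conflict, and H1–H4 can be satisfied, for example by an orthogonal design with a strong signal.

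## 4. Proofs of Theorem 2 and Theorem 4

We first change units. Multiply $\theta$, $\theta_\star$ and $\tau_\delta$ by $\sqrt n/\sigma$, and replace $(X,Z,\rho,\gamma)$ by $(X/\sqrt n,\ Z/\sigma,\ \rho\sigma/\sqrt n,\ \gamma n/\sigma^2)$. This rescales the target and the chain together, so total variation distances are unchanged. With $g=\gamma_0/\sigma^2$, we now have

$$Z=X\theta_\star+\varepsilon,\quad\varepsilon\sim\mathbf N(0,I_n),\qquad\|X_j\|=1,\qquad A=X'X\preceq\frac I{4\gamma},\qquad A_S\succeq\phi I,$$

$$\rho=\frac4{\sqrt L},\qquad\gamma=\frac gL,\qquad\tau_S^2=\frac{C_0^2}{\sigma^2sL},\qquad\frac\beta{\sqrt{sL}}\to\infty.$$

In particular $\gamma s$, $\rho^2s$ and $\rho\sqrt\gamma\,s$ tend to $0$. All inequalities below are for $p$ large enough, and all $o(\cdot)$ and $O(\cdot)$ terms are uniform over the data sets considered. Both $a$ and $a\sqrt{2\pi\gamma}$ lie in $[p^{-u-2},p^{-u-1}]$, and $8a/\rho\le p^{-u}$.

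Let $W=X_S'X_{S^c}$. Its entries are bounded by $1$ in absolute value, and its rows have norm at most $\kappa$. Hence

$$\|Wy\|\le\sqrt s\,\|y\|_1,\qquad\|\mathsf P_SX_{S^c}y\|=\|A_S^{-1/2}Wy\|\le\kappa\sqrt{s/\phi}\,\|y\|.\tag{8}$$

### 4.1. Proof of Theorem 2

The Chernoff bound $\mathbb P(\chi^2_d>x)\le2^{d/2}e^{-x/4}$ and a union bound over $\delta\setminus S$ give

$$\mathbb P(Z\notin\mathcal E_0)\le2^{s/2}p^{-2}\big(1+\sqrt2\,p^{-2}\big)^p\to0.$$

Fix $z\in\mathcal E_0$. By the *mass* of a set we mean its measure under the right-hand side of (5). Note that $1\le c(\delta,\cdot)\le2^{|\delta|}$.

If $U\in\mathbb R^p_S$ is uniform on the centered unit cube, then $\mathbb E[F(\theta_\star+U)-F(\theta_\star)]\le s/24+\rho s/4\le s$. By Jensen's inequality,

$$\text{the mass of }\{\delta=S\}\text{ is at least }(a/e)^s.\tag{9}$$

For an upper bound, take $v\in\mathbb R^p_\delta$ and put $t=v-\theta_\star$ and $l=|\delta\setminus S|$. Then

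$$\ell(v)-\ell(\theta_\star)=\langle\varepsilon,Xt\rangle-\tfrac12\|Xt\|^2\le\|\mathsf P_{S\cup\delta}\varepsilon\|^2-\tfrac14\|Xt\|^2\le(8l+12)L-2\sqrt L\,\|Xt\|.$$

By the definition of $\phi$, either $\|t_S\|_1\le\|t\|_1/8$ or $\|t_S\|_1\le\sqrt{s/\phi}\,\|Xt\|$. In both cases

$$\rho\big(\|\theta_\star\|_1-\|v\|_1\big)\le2\rho\|t_S\|_1-\rho\|t\|_1\le\sqrt L\,\|Xt\|-\tfrac34\rho\|t\|_1.$$

Adding the last two displays gives

$$F(\theta_\star)-F(v)\le(8l+12)L-\sqrt L\,\|Xt\|-\tfrac34\rho\|t\|_1.\tag{10}$$

*Part 1.* Use (9), (10) and $\int_{\mathbb R}e^{-\rho|x|/2}dx=4/\rho$. Under either of the two measures, the expectation of $p^{|\delta|}e^{\rho\|t\|_1/4}$ is at most

$$(e/a)^sp^{12}\sum_\delta\big(8ap^9/\rho\big)^{|\delta|}\le(e/a)^sp^{12}(1+p^{9-u})^p=e^{o(L^2)}.$$

This random variable exceeds $e^{L^2}$ if $|\delta|>L$ or $\|t\|_1>L^3$. Markov's inequality gives the claim.

*Part 2.* By (8),

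$$\|Xt\|\ge\|\mathsf P_SXt\|\ge\sqrt{\phi/s}\,\|t_S\|_1-\kappa\sqrt{s/\phi}\,\|t\|_1.$$

Since $\kappa\le L^{-2}$, we have $\kappa\sqrt{sL/\phi}\le\rho/4$. With $\lambda=\sqrt{\phi L/s}$, the right-hand side of (10) is therefore at most

$$(8l+12)L-\lambda\|t_S\|_1-\tfrac\rho2\|t_{S^c}\|_1.$$

Let $k=|S\setminus\delta|$, and note that $|t_j|\ge\beta$ for $j\in S\setminus\delta$. Integrating coordinate by coordinate and dividing by (9), we get

$$\Pi_\gamma(\delta)\le e^sp^{12}\left(\frac4\lambda\right)^{s-k}\left(\frac{e^{-\lambda\beta}}a\right)^k\left(\frac{8ap^8}\rho\right)^l\le p^{13-15(k+l)},$$

because $\lambda\to\infty$, $\lambda\beta/L\to\infty$ and $u\ge23$. The sum over $\delta\ne S$ is at most $p^{13}[(1+p^{-15})^p-1]=O(1/p)$. $\square$

### 4.2. Proof of Theorem 4

Set

$$b=\frac{2\Lambda}{\zeta_0},\qquad u_0=\max\left(23,\ 1+\frac{(b+1+3\sqrt g)^2}{2g}\right).$$

As a function of $Z$, the $T$-block of $\hat\theta_D$ is centered, with covariance $(A_D^{-1})_T$ of trace at most $\Lambda^2$. Let $\mathcal E$ be the subset of $\mathcal E_0$ on which this block has squared norm at most $\Lambda^2/\zeta_0$. By Markov's inequality,

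$$\mathbb P(Z\notin\mathcal E)\le\zeta_0+o(1).\tag{11}$$

From now on we fix $z\in\mathcal E$ and write $\theta=(x,y)$, with $x=\theta_S$ and $y=\theta_{S^c}$. Then

$$\int\|y_T\|^2d\nu_0\le2\Lambda^2/\zeta_0,\qquad\nu_0(\|y_T\|>b)\le\zeta_0/2.\tag{12}$$

Let $m$ be the law of $y$ under $\nu_0$, and define

$$\Gamma=\mathbf N(\hat\theta_S,A_S^{-1}),\qquad\bar\nu=\Gamma\otimes m,\qquad r(y)=\sqrt\gamma\,\|Wy\|.$$

We have $\|W\|_F^2\le\sum_{j\in S}(A^2)_{jj}\le s/(4\gamma)$. Therefore

$$\mathbb E\,r(Y)^2\le\gamma s=o(1)\quad\text{for every centered }Y\text{ with covariance}\preceq2\gamma I.\tag{13}$$

We first show that one sweep takes $\bar\nu$ to $\pi_\star$, whatever the coherence.

**Lemma 7.** $\|\bar\nu K_S-\pi_\star\|_{\rm tv}=o(1)$.

*Proof.* Write $\mu\approx\nu$ for $\|\mu-\nu\|_{\rm tv}=o(1)$. This relation is preserved by Markov kernels.

Let $V$ have density proportional to $x\mapsto e^{-F(x,0)}$, and let $\xi\sim\mathbf N(0,B^{-1})$ be independent of $V$. Since $\rho\sqrt\gamma\,s\to0$, Lemma 1 shows that the density of $\pi_\star$ is, uniformly, $1+o(1)$ times that of $(V,0)+\xi$. By (13), $r^2$ has mean $o(1)$ under $\pi_\star$. The same holds under $m$: use (13) for the coordinates in $D^c$, and (8) and (12) for those in $T$.

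*The update of $x$.* The off-diagonal block of $B$ is $-W$. So, given $\xi_{S^c}=y$, the block $\xi_S$ has law $\mathbf N(B_S^{-1}Wy,B_S^{-1})$. With $\varphi$ the density of $\mathbf N(0,B_S^{-1})$, it follows that uniformly in $(x,y)$,

$$\pi_\star(x\mid y)=(1+o(1))\,\mathbb E\,\varphi\big(x-V-B_S^{-1}Wy\big).\tag{14}$$

The law of $V$ is $\Gamma$ reweighted by $e^{-\rho\|x\|_1}$. Gaussian concentration gives

$$\mathsf{KL}\big(\Gamma\mid\mathrm{Law}(V)\big)=\log\int e^{-\rho\|x\|_1}d\Gamma+\int\rho\|x\|_1d\Gamma\le\frac{\rho^2s}{2\phi}=o(1),$$

so $\mathrm{Law}(V)\approx\Gamma$. The bounds $A_S\preceq I/(4\gamma)$ and $B_S^{-1}\preceq2\gamma I$, with $\operatorname{Tr}A_S=s$, give

$$\mathbb E\big[\|\xi_S\|_{A_S}^2\mid\xi_{S^c}=y\big]\le r(y)^2+2\gamma s.$$

By (3) and (14), $\|\pi_\star(\cdot\mid y)-\Gamma\|_{\rm tv}\le r(y)+o(1)$ uniformly in $y$. Let $\pi_\star^x$ be the $x$-marginal of $\pi_\star$. Averaging over $y$, first under $\pi_\star$ and then under $m$, we obtain

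$$\pi_\star^x\approx\Gamma,\qquad\bar\nu\approx\pi_\star(dx\mid y)\,m(dy).$$

The last measure is invariant under $R_S$. Hence $\bar\nu R_S\approx\bar\nu$.

*The update of $y$.* Let $\tilde J=J(S,(x,0))$. For $v\in\mathbb R^p_S$, (4) shows that $G(v,\theta)-G(v,(x,0))$ equals $v_S'Wy$ plus terms free of $v$. Since $G(\cdot,(x,0))$ is $\gamma^{-1}$-strongly convex and is minimized on $\mathbb R^p_S$ at $\tilde J$,

$$G(v,\theta)-G(\tilde J,\theta)\ge\frac{\|v-\tilde J\|^2}{2\gamma}+(v-\tilde J)_S'Wy\ge-\frac{r(y)^2}2.$$

Thus $0\le G(\tilde J,\theta)-h(S,\theta)\le r(y)^2/2$. With $\psi=e^{-r^2/2}$, the proposal density of $M_S$ therefore satisfies $\tilde\pi(y\mid x)\ge\psi(y)\pi_\star(y\mid x)$. An accepted move from $y$ to $\bar y$ has density

$$\min\left(\tilde\pi(\bar y\mid x),\ \tilde\pi(y\mid x)\frac{\pi_\star(\bar y\mid x)}{\pi_\star(y\mid x)}\right)\ge\psi(y)\psi(\bar y)\,\pi_\star(\bar y\mid x).\tag{15}$$

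It follows that both $(\pi_\star^x\otimes m)M_S$ and $\pi_\star$ dominate the measure $(\int\psi\,dm)\,\psi(y)\,\pi_\star(d\theta)$, which has total mass $1-o(1)$. Hence $\bar\nu M_S\approx\pi_\star$.

We conclude that $\bar\nu R_SM_S\approx\bar\nu M_S\approx\pi_\star$ and $\bar\nu M_SR_S\approx\pi_\star R_S=\pi_\star$. $\square$

The next two lemmas use the odds (6). If $\theta=\theta_\star+t+\xi$, then

$$w=\theta_\star+(I-\gamma A)t+\eta,\qquad\eta=(I-\gamma A)\xi+\gamma X'\varepsilon.\tag{16}$$

On $\mathcal E_0$ we have $\gamma\|X'\varepsilon\|_\infty\le4\gamma\sqrt L=o(1)$. Suppose that $\xi$ is centered Gaussian with covariance $\preceq2\gamma I$. Each coordinate of $(I-\gamma A)\xi$ then exceeds $\sqrt{8g}$ in absolute value with probability at most $2p^{-2}$. Hence

$$\|\eta\|_\infty\le3\sqrt g\quad\text{with probability }1-o(1).\tag{17}$$

**Lemma 8.** *The initial distribution has the following properties.*

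1. *$\|\nu_0Q-\nu_0K_S\|_{\rm tv}\le\zeta_0/2+o(1)$.*
2. *If $\kappa\le L^{-2}$, then $\|\nu_0-\bar\nu\|_{\rm tv}=o(1)$.*
3. *For every measurable $f$ with values in $[0,1]$, $\int f\,d\nu_0\le\zeta_0/2+e^{\Lambda b^2/2}\big(\int f\,d\bar\nu\big)^{1/2}$.*

*Proof.* For $\theta\sim\nu_0$, apply (16) with $t=(\theta_D,0)-\theta_\star$. The mean of $\|Xt\|^2$ is $\|\mathsf P_D\varepsilon\|^2+|D|=O(L)$. So, with probability $1-o(1)$,

$$\|\gamma At\|_\infty\le\gamma\|Xt\|\le1,\qquad\|t\|\le\sqrt\Lambda\,\|Xt\|\le\beta/2.$$

Combine this with (12) and (17). With probability at least $1-\zeta_0/2-o(1)$, we have $|w_j|\le b+1+3\sqrt g$ for all $j\notin S$, and $|w_j|\ge\beta/3$ for all $j\in S$. On this event, (6) gives $\omega_j\le p^{-2}$ for $j\notin S$, since $u\ge u_0$. It also gives $\omega_j\ge p^2$ for $j\in S$, since $\beta\to\infty$. Then $\Pi_\gamma(S\mid\theta)\ge1-1/p$, which proves part 1.

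Under $\nu_0$, the density of $x$ given $y$ is proportional to $\exp(-\frac12\|z-X_Sx-X_Ty_T\|^2)$. This law is $\Gamma$ shifted by a vector whose $A_S$-norm is

$$\|\mathsf P_SX_Ty_T\|\le\min\big(\kappa\sqrt{s/\phi},\ \sqrt\Lambda\big)\,\|y_T\|.$$

Part 2 follows from (12) and the first formula in (3). For part 3, discard the event $\{\|y_T\|>b\}$. On its complement, use the Cauchy–Schwarz inequality and the second formula in (3). $\square$

**Lemma 9.** *There are a set $\Theta$ with $\pi(\Theta^c)+\pi_\star(\Theta^c)=o(1)$ and a number $\alpha=e^{-O(L^8)}$ such that $Q(\theta,\cdot)\ge\alpha\,\pi_\star(\cdot\cap\Theta)$ for all $\theta\in\Theta$.*

*Proof.* Take

$$\Theta=\left\{\theta:\ \|x-\theta_{\star S}\|\le2L^3,\quad r(y)\le2L^3,\quad\Pi_\gamma(S\mid\theta)\ge e^{-L^8}\right\}.$$

*The probability of $\Theta$.* Work under $\bar\Pi$ or $\bar\Pi(\cdot\mid\delta=S)$, and write $\theta=\theta_\star+t+\xi$ with $t=v-\theta_\star$. By Theorem 2, $|\delta|\le L$ and $\|t\|_1\le L^3$ with probability $1-o(1)$.

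The factor $c$ in (5) is always at least $1$, and it is at most $e^{8\sqrt g}$ when $|\delta|\le L$. So any event for $\xi$ that has probability $o(1)$ under $\mathbf N(0,B^{-1})$ also has probability $o(1)$ here. Using (13), (17) and $\operatorname{Tr}((B^{-1})_S)\le2\gamma s$, we may assume that

$$\|\xi_S\|\le1,\qquad r(\xi_{S^c})\le1,\qquad\|\eta\|_\infty\le3\sqrt g.$$

The first two conditions in $\Theta$ then hold, since $r(t_{S^c})\le\sqrt{\gamma s}\,L^3$ by (8). For the third, put $\tilde t=(I-\gamma A)t$, so that $\|\tilde t\|\le L^3$. By (6) and (16), $\omega_j\le p^{8-u}e^{\tilde t_j^2/\gamma}$ for $j\notin S$. Also $\omega_j\ge p^{-u-2}$ for all $j$. Hence

$$\Pi_\gamma(S\mid\theta)\ge(1+p^{u+2})^{-s}(1+p^{8-u})^{-p}e^{-L^6/\gamma}=e^{-O(L^7)}\ge e^{-L^8}.$$

*The minorization.* Let $(x,y)$ and $(\bar x,\bar y)$ belong to $\Theta$. We bound the density of one way of moving from the first point to the second.

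- The kernel $Q$ selects $\delta=S$ and the order $R_SM_S$ with probability at least $e^{-L^8}/2$.
- The random walk proposes $\bar x$ with density at least $e^{-8L^6/\tau_S^2}\ge e^{-O(L^8)}$, since $2\pi\tau_S^2\le1$.
- We have $\|B_S^{-1}Wy\|\le2\sqrt\gamma\,r(y)\le L^3$. By Theorem 2, $\|V-\theta_{\star S}\|\le L^3$ with probability $1-o(1)$. So (14) gives $\pi_\star(\bar x\mid y)\ge\frac12\varphi(0)e^{-8L^6/\gamma}$ and $\pi_\star(x\mid y)\le2\varphi(0)$. The proposal is thus accepted with probability at least $e^{-O(L^7)}$.
- By (15), $M_S$ then moves to $\bar y$ with density at least $e^{-4L^6}\pi_\star(\bar y\mid\bar x)$.

Finally, (14) bounds the density of $\pi_\star^x$ by $2\varphi(0)\le2\gamma^{-s/2}\le e^{L^2}$. Hence $\pi_\star(\bar y\mid\bar x)\ge e^{-L^2}\pi_\star(\bar x,\bar y)$. Multiplying these bounds proves the lemma. $\square$

#### 4.2.1. Conclusion of the proof

*Case 1.* By Lemma 8, Lemma 7 and the second part of Theorem 2,

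$$\|\nu_0Q-\pi\|_{\rm tv}\le\|\nu_0Q-\nu_0K_S\|_{\rm tv}+\|\nu_0-\bar\nu\|_{\rm tv}+\|\bar\nu K_S-\pi_\star\|_{\rm tv}+\|\pi_\star-\pi\|_{\rm tv}\le\frac{\zeta_0}2+o(1).$$

The kernel $P^N$ is a mixture of the powers of $Q$, with weight $2^{-N}$ on $Q^0$. Since $\pi Q=\pi$,

$$\|\nu_0P^N-\pi\|_{\rm tv}\le2^{-N}+\|\nu_0Q-\pi\|_{\rm tv}\le\frac{3\zeta_0}2+o(1).$$

*Case 2.* Fix a measurable set $E$, and put $f=P^N\mathbf 1_E$ and $f_0=|f-\pi(E)|$. Since $N\ge e^{L^9}$, the number $\alpha$ of Lemma 9 satisfies $\alpha\sqrt N\to\infty$. Lemma 3 with $\mu=\pi_\star$ gives $\int f_0\,d\pi_\star=o(1)$, uniformly in $E$ and $N$. By Lemma 7, $\int K_Sf_0\,d\bar\nu=o(1)$ as well. The first inequality of Lemma 3 and parts 1 and 3 of Lemma 8 now yield

$$|\nu_0P^N(E)-\pi(E)|\le\frac1{\sqrt N}+\|\nu_0Q-\nu_0K_S\|_{\rm tv}+\int K_Sf_0\,d\nu_0\le\zeta_0+o(1).$$

In both cases $\|\nu_0P^N-\pi\|_{\rm tv}\le3\zeta_0/2+o(1)$, uniformly in $z\in\mathcal E$. By (11), the expectation in (7) is at most $5\zeta_0/2+o(1)$, which is below $3\zeta_0$ for $p$ large enough. $\square$
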